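\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\PI}{\mathrm{P}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}

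\title[Limits of dimension-free concentration]{Sharp limits of dimension-free concentration for binary linear classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nakakita (2025) proved that uniform generalization errors of linear classifiers concentrate at the rate $n^{-1/2}$ in every dimension, provided that both classes are isoperimetric and the input density is even.
We determine how far this extends for ball-constrained logistic regression.
Under fourth-moment conditions, and for arbitrary labels, the variance of the maximal absolute gap between the empirical and population risks has the exact order $\Var(\|X\|)/n^{2}$, up to an additive term $O(1/n)$.
Thus the variance is $O(1/n)$ if and only if $\Var(\|X\|)=O(n)$.
Isoperimetry of the classes does not imply this condition.
Over logistic models with signal strength $s$, bounded class means and no evenness, the worst-case variance is of order $1/n+\min\{d,s\}/n^{2}$ under log-Sobolev inequalities, and $1/n+\min\{d,s^{2}\}/n^{2}$ under Poincar\'e inequalities.
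We also identify the excess fluctuation and prove that it is asymptotically normal.
\end{abstract}

\maketitle

\section{Introduction}

A binary linear classifier predicts a label $Y\in\{\pm1\}$ from an input $X\in\R^{d}$ through the sign of $\langle X,w\rangle+b$.
Given independent copies $(X_i,Y_i)_{i=1}^{n}$ of $(X,Y)$ and a loss $\ell$, its empirical and population risks are
\[
\Risk_n(w,b)=\frac1n\sum_{i=1}^{n}\ell\bigl(Y_i(\langle X_i,w\rangle+b)\bigr),\qquad \Risk(w,b)=\E[\Risk_n(w,b)].
\]
We let $(w,b)$ range over $\calT=\{\|w\|\le1\}\times[-R_b,R_b]$; another radius for $w$ amounts to rescaling $X$.
The cost of minimizing $\Risk_n$ in place of $\Risk$ is controlled by the uniform generalization error
\[
G_n=\sup_{(w,b)\in\calT}\left|\Risk_n(w,b)-\Risk(w,b)\right|.
\]

\citet{N25} showed that such suprema deviate from their expectations by $O(n^{-1/2})$, however large the dimension is.
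Those bounds rest on two hypotheses on the inputs.
First, the law of the input within each class satisfies a Poincar\'e or log-Sobolev inequality.
Second, the density of $X$ is even, possibly after a translation.
The constants depend on the signal $\theta_1$ and the bias $\theta_0$ of the label model.
In Section~6.5 of that paper, the variance of $G_n$ is simulated for the logistic loss, and a bound free of $(\theta_1,\theta_0)$ is proposed as a goal.

This raises the question of what these hypotheses are needed for, and how much is lost without them.
We answer it for the logistic loss by a lower bound that holds for each individual distribution, together with a matching upper bound:
\begin{equation}\label{eq:main}
\Var(G_n)+\frac1n\;\asymp\;\frac1n+\frac{\Var(\|X\|)}{n^{2}}.
\end{equation}
Only fourth-moment conditions on $X$ are required.
Hence isoperimetry, evenness and the label model matter only through their effect on the spread of the single random variable $\|X\|$.

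\subsection{Main idea: Reduction to the norms of the inputs}
Put
\[
S_n=\Bigl(\sum_{i=1}^{n}\|X_i\|^{2}\Bigr)^{1/2}.
\]
In high dimension the inputs are nearly orthogonal.
The unit vector in the direction of $-\sum_iY_iX_i$ then misclassifies almost the whole sample, and its empirical risk is close to $S_n/n$.
This reasoning gives $G_n=S_n/n+O(1)$.
That is too rough for \eqref{eq:main}, because the remainder contains the population risk and really is of order one.

We prove that the remainder nevertheless \emph{fluctuates} only at the scale $n^{-1/2}$.
To do so, we apply the Efron--Stein inequality to $nG_n-S_n$ and compare the optimization problems with and without one observation.
The empirical risk is compared in its dual form, where the effect of the observation cancels its effect on $S_n$ to leading order.
The population risk is compared by rotating the optimal $w$.
The rotation uses the Euclidean geometry of $\calT$, and the conclusion is false when the ball is replaced by a cube.

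\subsection{Contributions}
The reduction to $S_n$ is Theorem~\ref{thm:reduction}, and \eqref{eq:main} is Theorem~\ref{thm:variance}.
We then return to the isoperimetric setting of \citet{N25} and remove evenness.
The obstruction to concentration turns out to be the gap between the mean radii of the two classes (Proposition~\ref{prop:classes}).
We construct well-specified logistic models in which this gap is as large as isoperimetry permits.
They give the exact worst-case variance as a function of $n$, $d$ and $\|\theta_1\|$ (Theorem~\ref{thm:signal}); see Table~\ref{tab:summary}.
In particular, the isoperimetric hypotheses alone admit no dimension-free bound that is uniform in the signal.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{lll}
\hline
Result & Setting & Variance of $G_n$\\
\hline
Efron--Stein applied to $G_n$ & moment conditions & $\lesssim 1/n+\E\|X\|^{2}/n^{2}$\\
\citet{N25} & isoperimetric classes, even density & $\le C(\theta_1,\theta_0)/n$\\
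Theorem~\ref{thm:variance} & moment conditions & two-sided bound \eqref{eq:main}\\
Theorem~\ref{thm:signal}-(i) & Poincar\'e classes, worst case & $\asymp1/n+\min\{d,\|\theta_1\|^{2}\}/n^{2}$\\
Theorem~\ref{thm:signal}-(ii) & log-Sobolev classes, worst case & $\asymp1/n+\min\{d,\|\theta_1\|\}/n^{2}$\\
\hline
\end{tabular}
\vskip 0.05in
\caption{Variance bounds for the logistic loss.}
\label{tab:summary}
\end{table}

\subsection{Literature review}
The closest work is \citet{N25}, whose setting we adopt.
\citet{N24} bounds $G_n$ itself for logistic regression in terms of the effective rank.
The general inequalities of \citet{A08} and \citet{LG14} cover unbounded empirical processes, but they involve an envelope of the size of $\|X\|$ and are centred at a multiple of the expectation.
\citet{EEP26} obtain one-sided tail bounds for non-negative losses from moments alone; we return to one-sided errors in Section~\ref{sec:onesided}.
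All of these are upper bounds.
We know of no earlier lower bound of the form \eqref{eq:main}.

The quantity $S_n/n$ is the classical estimate of the empirical Rademacher complexity of the Euclidean ball \citep{BM02}.
There it describes the size of the supremum up to a constant factor, which gives no information on fluctuations.
The near-orthogonality of high-dimensional samples was emphasized by \citet{HMN05}.
Concentration of $\|X\|$, known as a thin-shell condition, plays an analogous part in the normal approximation of projections \citep{DF84}.
Our proof borrows the decoupling of Gram matrices by random subsets \citep{BT87,V12} and the singular value estimate of \citet{SV13}.

\subsection{Paper organization}
Section~\ref{sec:notation} fixes notation.
Section~\ref{sec:fundamental} states the reduction and the two-sided variance bound.
Section~\ref{sec:lower} treats isoperimetric classes and presents the extremal examples.
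Section~\ref{sec:asymptotic} draws asymptotic consequences.
Section~\ref{sec:discussion} considers one-sided errors, the hinge loss and other constraint sets, and Section~\ref{sec:conclusion} concludes.
The proofs are in the Appendix.

\section{Notation and definitions}\label{sec:notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\op}$ for the operator norm and $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable.
We set $t_+=\max\{t,0\}$, $[n]=\{1,\dots,n\}$ and $0/0=0$.
For a probability measure $P$ on $\R^{d}$, let $C_{\PI}(P)$ and $C_{\LS}(P)$ be the best constants in
\[
\Var_P(f)\le C_{\PI}(P)\,\E_P\|\nabla f\|^{2},\qquad \Ent_P(f^{2})\le2C_{\LS}(P)\,\E_P\|\nabla f\|^{2}.
\]
The letters $C,c$ denote positive constants that depend only on $R_b$ and on those of the parameters $\kappa,K,p_0$ that occur in the hypotheses in force.
They never depend on $n$ or $d$.
The symbols $\lesssim$ and $\asymp$ hide constants of the same kind.

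\begin{definition}
A loss $\ell$ is \emph{$\lambda$-admissible} if it is convex, has a $\lambda$-Lipschitz derivative, and satisfies $0\le\ell(t)-(-t)_+\le1$ for all $t\in\R$.
\end{definition}

Dependence on $\lambda$ is always displayed.
The logistic loss $\log(1+e^{-t})$ is $(1/4)$-admissible.
Unless another loss is specified, $G_n$ refers to the logistic loss.

\section{Fundamental results for fluctuations}\label{sec:fundamental}

\subsection{Settings}
In this section the conditional law of $Y$ given $X$ is arbitrary.
Let $\kappa\ge1$ and $D=\E\|X\|^{2}$.

\begin{assumption}[projections]\label{as:proj}
For every $k$ and every orthogonal projection $\Pi$ of rank $k$, we have $\|(\|\Pi X\|-\kappa\sqrt k)_+\|_{L^4}\le\kappa$.
\end{assumption}

\begin{assumption}[norm]\label{as:norm}
We have $\|(\|X\|-\kappa\sqrt D)_+\|_{L^4}\le\kappa$.
\end{assumption}

Both assumptions hold if $X=\Sigma^{1/2}X'$, where $\|\Sigma\|_{\op}\le1$ and $X'$ is centred, isotropic and subgaussian; then $\kappa$ depends only on the subgaussian constant \citep{HKZ12}.
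They require no density, symmetry or isoperimetry.
They also leave $\Var(\|X\|)$ free to lie anywhere between $0$ and the order of $D$.

\subsection{Reduction to the norms}

\begin{theorem}\label{thm:reduction}
Let $\ell$ be $\lambda$-admissible, and suppose that Assumption~\ref{as:proj} holds. Then, for all $n$ and $d$,
\[
\Var\Bigl(G_n-\frac{S_n}{n}\Bigr)\le\frac{C(1+\lambda)^{2}}{n}\bigl(1+\|\Lambda\|_{L^2}\bigr),\qquad\text{where }\Lambda=\frac{n\max_i\|X_i\|^{2}}{n^{2}+S_n^{2}}.
\]
If Assumption~\ref{as:norm} holds as well, then $\|\Lambda\|_{L^2}\le C$.
The same statements hold with $\sup_{\calT}(\Risk_n-\Risk)$ in place of $G_n$.
\end{theorem}

Thus the dimension-free rate is always recovered after subtracting $S_n/n$, a statistic that can be computed from the unlabelled inputs.

\subsection{Two-sided variance bounds}

\begin{theorem}\label{thm:variance}
Under Assumptions~\ref{as:proj} and \ref{as:norm}, for all $n$ and $d$,
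\[
c\,\frac{\Var(\|X\|)}{n^{2}}-\frac Cn\;\le\;\Var(G_n)\;\le\;C\,\frac{\Var(\|X\|)}{n^{2}}+\frac Cn .
\]
\end{theorem}

This is equivalent to \eqref{eq:main}.
In particular, $\Var(G_n)=O(1/n)$ if and only if $\Var(\|X\|)=O(n)$.
Any further hypothesis that yields the dimension-free rate must therefore imply this thin-shell condition.

\section{Lower bounds under isoperimetry}\label{sec:lower}

\subsection{Basic settings}
Let $p_y=\Pr(Y=y)>0$, and let $P_y$ be the law of $X$ given $Y=y$.

\begin{assumption}[isoperimetric classes]\label{as:iso}
For both $y\in\{\pm1\}$, we have $C_{\PI}(P_y)\le K$ and $\|\E[X\mid Y=y]\|^{2}\le K$.
\end{assumption}

The conditional law of $YX$ is the image of $P_y$ under the isometry $x\mapsto yx$.
Hence the first condition is Assumption~1 of \citet{N25}, and $C_{\LS}(P_y)\le K$ is Assumption~2 there.
The second condition excludes the trivial loss of concentration caused by a large mean.

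Define the class radii and their gap by
\[
\rho_y=\E[\|X\|\mid Y=y],\qquad\Delta=|\rho_+-\rho_-|.
\]
If $\Sigma_y$ is the covariance matrix of $P_y$, then Assumption~\ref{as:iso} gives $|\rho_y^{2}-\tr\Sigma_y|\le K$.
So $\Delta$ differs from $|\sqrt{\tr\Sigma_+}-\sqrt{\tr\Sigma_-}|$ by at most $2\sqrt K$.
With $N_+$ denoting the number of positive labels, put
\[
\zeta_n=\frac{N_+-np_+}{\sqrt{np_+p_-}},\qquad
\tau=\frac{\sqrt{p_+p_-}\,(\rho_+^{2}-\rho_-^{2})}{2\sqrt{p_+\rho_+^{2}+p_-\rho_-^{2}}}.
\]
Since $p_+p_-(\rho_++\rho_-)^{2}\le p_+\rho_+^{2}+p_-\rho_-^{2}\le(\rho_++\rho_-)^{2}$, we have
\begin{equation}\label{eq:tau}
\sqrt{p_+p_-}\,\Delta\le2|\tau|\le\Delta .
\end{equation}

\subsection{Fluctuations in general settings via Theorem~\ref{thm:reduction}}

\begin{proposition}[fluctuations and the radial gap]\label{prop:classes}
Suppose that Assumption~\ref{as:iso} holds.

(i) Uniformly in the class probabilities,
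\[
\Var(G_n)\le C\Bigl(\frac1n+\frac{\Delta^{2}}{n^{2}}\Bigr).
\]

(ii) If $\min\{p_+,p_-\}\ge p_0>0$, then $\Var(G_n)+1/n\asymp1/n+\Delta^{2}/n^{2}$, and
\[
\Bigl\|G_n-\E G_n-\frac{\tau}{n}\zeta_n\Bigr\|_{L^2}\le\frac{C}{\sqrt n}\Bigl(1+\frac\Delta n\Bigr).
\]
\end{proposition}

When $n$ is large and $\Delta\gg\sqrt n$, the centred error is therefore, to first order, a multiple of the centred label count.

\subsection{Sharp dependence on the signal}
Consider the logistic model
\begin{equation}\label{eq:logistic}
\Pr(Y=y\mid X=x)=\frac{1}{1+\exp(-y(\langle x,\theta_1\rangle+\theta_0))}.
\end{equation}
Let $\calM_{\PI}(d,s)$ be the set of laws on $\R^{d}\times\{\pm1\}$ that satisfy Assumption~\ref{as:iso} with $K=1$, and satisfy \eqref{eq:logistic} for some $\|\theta_1\|\le s$ and $\theta_0\in\R$.
Let $\calM_{\LS}(d,s)$ be the subset on which $C_{\LS}(P_y)\le1$ for both $y$.

\begin{theorem}[worst-case variance without evenness]\label{thm:signal}
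For all $n\ge2$, $d\ge1$ and $s\ge0$, with constants depending only on $R_b$,
\begin{align*}
\textup{(i)}\quad&\sup_{\calM_{\PI}(d,s)}\Var(G_n)\asymp\frac1n+\frac{\min\{d,s^{2}\}}{n^{2}},\\
\textup{(ii)}\quad&\sup_{\calM_{\LS}(d,s)}\Var(G_n)\asymp\frac1n+\frac{\min\{d,s\}}{n^{2}}.
\end{align*}
\end{theorem}

The second terms come from an example in which one coordinate carries the label and also sets the scale of the others.
Fix an integer $1\le m\le d-1$ and put $a=\sqrt m$.
Let $Y$ be uniform on $\{\pm1\}$.
Given $Y=y$, let $W\in\R$ have density $t\mapsto f(yt)$, where
\[
f(t)\propto\exp\bigl(t-2(|t|-a)_+\bigr)\ \text{ in case (i)},\qquad
f(t)\propto\exp\bigl(-(t-a)^{2}/2\bigr)\ \text{ in case (ii)}.
\]
Let $V$ be uniform on $[-1,1]^{m}\times\{0\}^{d-1-m}$ and let $\Gamma\sim\calN(0,I_{d-1})$, with $V$, $\Gamma$ and $(W,Y)$ independent.
Set
\begin{equation}\label{eq:example}
X=\frac1{17}\Bigl(\frac Wa,\ \phi\Bigl(\frac Wa\Bigr)V+\frac{\Gamma}{\sqrt d}\Bigr),\qquad\phi(t)=\min\{1,t_+\}.
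\end{equation}

\begin{proposition}[extremal examples]\label{prop:example}
The law \eqref{eq:example} belongs to $\calM_{\PI}(d,34\sqrt m)$ in case (i) and to $\calM_{\LS}(d,34m)$ in case (ii).
In both cases $\theta_0=0$, $\E X=0$, the density of $X$ is positive, bounded and continuous, and $\Delta\ge(\sqrt m-14)/34$.
\end{proposition}

\subsection{Comparison with the even case}
If the density of $X$ is even, $\theta_0=0$ and $K=1$, then the tensorized Poincar\'e inequality of \citet[Section~4.2]{N25} gives $\Var(G_n)\le(1+R_b^{2})/n$ for every $d$ and $\theta_1$.
The laws \eqref{eq:example} meet all these hypotheses except evenness.
Yet their variance tends to infinity as $m\to\infty$ with $n$ fixed.

Without evenness, the variance is $O(1/n)$ uniformly in $d$ exactly when $\|\theta_1\|=O(\sqrt n)$ under Poincar\'e inequalities, and exactly when $\|\theta_1\|=O(n)$ under log-Sobolev inequalities.
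The two inequalities thus lead to different variances, and not only to different tails.
The bias does not affect the worst-case order, since the upper bounds allow every $\theta_0$ and the examples have $\theta_0=0$.

These results are consistent with the simulations of \citet[Section~6.5]{N25}, whose Gaussian inputs have $\Var(\|X\|)\le1$.
They show that the signal-free bound proposed there needs a hypothesis, such as evenness, beyond isoperimetry of the classes.

\section{Applications to asymptotic analysis}\label{sec:asymptotic}

We now let $d$ and the law of $(X,Y)$ vary with $n$.

\begin{corollary}\label{cor:clt}
Suppose that Assumption~\ref{as:iso} holds and $\min\{p_+,p_-\}\ge p_0$, with $K$, $p_0$ and $R_b$ fixed.

(i) If $\Delta/\sqrt n\to\infty$, then $n(G_n-\E G_n)/\tau$ converges in law to $\calN(0,1)$.

(ii) The sequence $\sqrt n\,(G_n-\E G_n)$ is tight if and only if $\Delta=O(\sqrt n)$.

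(iii) We have $G_n-\E G_n\to0$ in probability if and only if $\Delta=o(n)$.
\end{corollary}

In case (i), fix $\delta<1/2$ and let $z_\delta$ be the upper $\delta$-quantile of $\calN(0,1)$.
The smallest residual $r$ with $\Pr(G_n>\E G_n+r)\le\delta$ is then $(z_\delta+o(1))|\tau|/n$, so even its leading constant is determined.

As an illustration, take balanced Gaussian classes $P_y=\calN(\mu_y,\Sigma_y)$ with $\|\mu_y\|$ and $\|\Sigma_y\|_{\op}$ bounded.
If $\Sigma_y=\sigma_y^{2}I_d$ with fixed $\sigma_+\ne\sigma_-$, then
\[
\tau\sim\frac{\sigma_+^{2}-\sigma_-^{2}}{\sqrt{8(\sigma_+^{2}+\sigma_-^{2})}}\,\sqrt d\qquad(d\to\infty).
\]
The rate $n^{-1/2}$ is lost when $d/n\to\infty$, and concentration fails altogether when $d\gtrsim n^{2}$.
If instead $\tr\Sigma_+=\tr\Sigma_-$, then the rate $n^{-1/2}$ holds in every dimension, however different the two covariance matrices are.

\section{Discussion}\label{sec:discussion}

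\subsection{One-sided errors}\label{sec:onesided}
By the last statement of Theorem~\ref{thm:reduction}, the excess fluctuation is that of $\sup_{\calT}(\Risk_n-\Risk)$.
The opposite error $G_n^{-}=\sup_{\calT}(\Risk-\Risk_n)$ behaves differently when $\ell\ge0$.
Replacing one observation lowers $nG_n^{-}$ by at most the loss of the new observation at the old maximizer.
The Efron--Stein inequality therefore gives
\[
\Var(G_n^{-})\le n^{-1}\sup_{\calT}\E\,\ell\bigl(Y(\langle X,w\rangle+b)\bigr)^{2};
\]
see \citet{EEP26} for a corresponding tail bound.
So no lower bound like ours holds for $G_n^{-}$ with the logistic loss.

This estimate grows with $\ell(0)$, whereas the bounds of \citet{N25} for $G_n^{-}$ depend on $\ell$ only through its Lipschitz constant.
Bounds of the latter kind meet the same obstruction as before.

\begin{proposition}\label{prop:onesided}
Suppose that Assumption~\ref{as:proj} holds, and let $\ell(t)=(\gamma-t)_+$.
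If $\gamma$ is large enough, depending on $n$ and on the law of $X$, then $\|G_n^{-}-S_n/n\|_{L^2}\le C/\sqrt n$.
\end{proposition}

The proofs of Theorem~\ref{thm:variance}, Proposition~\ref{prop:classes} and Corollary~\ref{cor:clt} use $G_n$ only through Theorem~\ref{thm:reduction}.
They therefore apply to $G_n^{-}$ for these non-negative $1$-Lipschitz losses.
By example \eqref{eq:example} with $m/n\to\infty$, the one-sided inequalities of \citet[Section~4.2]{N25} become false if evenness is dropped, whatever numerical constants are used.

\subsection{The hinge loss}
Let $\ell_{\mathrm H}(t)=(1-t)_+$ and $0<\varepsilon\le1$.
The loss $\varepsilon^{-1}\int_0^{\varepsilon}\ell_{\mathrm H}(t+u)\,du$ is $\varepsilon^{-1}$-admissible and is uniformly within $\varepsilon$ of $\ell_{\mathrm H}$.
Under Assumptions~\ref{as:proj} and \ref{as:norm}, Theorem~\ref{thm:reduction} with $\varepsilon=n^{-1/4}$ gives $\Var(G_n-S_n/n)\le Cn^{-1/2}$ for the hinge loss.
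Together with \eqref{eq:varS} below, this shows that $\Var(G_n)\to0$ if and only if $\Var(\|X\|)=o(n^{2})$.
We do not know whether the error $n^{-1/2}$ can be lowered to $n^{-1}$.

\subsection{Other constraint sets}
For even densities, the argument of \citet{N25} applies to every subset of $\calT$.
At that level of generality, evenness cannot be replaced by a thin shell, or even by a log-Sobolev inequality for $X$ itself.

\begin{proposition}\label{prop:cube}
Let $\nu$ be a centred, non-symmetric law on $\R$ with $C_{\LS}(\nu)\le1$.
Let $X\sim\nu^{\otimes d}$, and let $Y$ be uniform and independent of $X$.
In the definition of $G_n$, replace the unit ball by the inscribed cube $[-d^{-1/2},d^{-1/2}]^{d}$.
Then $\Var(\|X\|)\le1$, but $\liminf_{d\to\infty}\Var(G_n)/d>0$ for every even $n$.
\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}

For logistic regression on a ball, dimension-free concentration in mean square is equivalent to a thin-shell condition on the input.
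Isoperimetry of the classes secures this condition only up to a critical signal strength, which we have determined.
Our upper bounds concern the variance and have unspecified constants, so they do not replace the explicit tail bounds of \citet{N25} in the even case.
An exponential-tail version of Theorem~\ref{thm:reduction}, and its sharp form for non-smooth losses, are natural next steps.

\appendix

\section{Proofs of the results in Section~\ref{sec:fundamental}}

We use three known results.

\begin{enumerate}
\item[(F1)] The Efron--Stein inequality \citep[Theorem~3.1]{BLM13}. If $H$ is a square-integrable function of $n$ independent variables, and $H_i$ is a square-integrable function of all but the $i$th, then $\Var(H)\le\sum_i\E(H-H_i)^{2}$.
\item[(F2)] \citet[Corollary~1.4]{SV13}. Let $V_1,\dots,V_n\in\R^{k}$ be independent with $\E V_iV_i^{\top}=I_k$. Suppose that $\Pr(\|PV_i\|^{2}>t)\le C_0t^{-2}$ for every orthogonal projection $P$ and every $t>C_0\operatorname{rank}P$. Then $\E\|\sum_iV_iV_i^{\top}\|_{\op}\le C_1(n+k)$, where $C_1$ depends only on $C_0$.
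\item[(F3)] \citet[Proposition~2.14]{W19}. For i.i.d.\ $U_i\ge0$ and $t\ge0$, we have $\Pr(\sum_{i\le n}U_i\le n\E U_1-t)\le\exp(-t^{2}/(2n\E U_1^{2}))$.
\end{enumerate}

Throughout the Appendix, $\xi_i=-Y_iX_i$, $r_i=\|X_i\|$, $r_*=\max_ir_i$ and $S=S_n$.
Assumption~\ref{as:proj} with $k=1$ gives
\begin{equation}\label{eq:second}
\E\langle X,u\rangle^{2}\le4\kappa^{2}\|u\|^{2}\qquad(u\in\R^{d}).
\end{equation}

\subsection{Near-orthogonality of the sample}
For $I\subset[n]$, let $\Xi_I$ be the matrix with rows $(\xi_i)_{i\in I}$, and let $\Pi_I$ be the projection onto the span of these rows.
Let $\E_J$ denote the average over all subsets $J\subset[n]$.
Define
\[
S_I=\Bigl(\sum_{i\in I}r_i^{2}\Bigr)^{1/2},\qquad
\Omega_I=\max_{a\in[0,1]^{I}}\Bigl\|\sum_{i\in I}a_i\xi_i\Bigr\|,\qquad
B=\E_J\|\Xi_{J^{c}}\Pi_J\|_{\op}.
\]
For $a\in\R^{n}$, define $z(a)\in\R^{n}$ by $z_i(a)=\langle\xi_i,\sum_{j\ne i}a_j\xi_j\rangle$.
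Vectors indexed by $I$ are extended by zero.

\begin{lemma}\label{lem:gram}
For every sample, every $I\subset[n]$ and every $a\in[0,1]^{I}$,
\[
\|z(a)\|\le4B\Omega_I,\qquad|\Omega_I-S_I|\le4\sqrt n\,B,\qquad\|\Xi_{[n]}\|_{\op}\le r_*+4B.
\]
\end{lemma}

\begin{proof}
For any $a\in\R^{n}$ we have $z_i(a)=4\E_J[\mathbf 1_{\{i\notin J\}}\langle\xi_i,\sum_{j\in J}a_j\xi_j\rangle]$.
The last sum lies in the range of $\Pi_J$, so
\begin{equation}\label{eq:decouple}
\|z(a)\|\le4B\max_J\Bigl\|\sum_{j\in J}a_j\xi_j\Bigr\|.
\end{equation}
This gives the first claim. Next, we use the identity
\begin{equation}\label{eq:expand}
\Bigl\|\sum_ia_i\xi_i\Bigr\|^{2}=\sum_ia_i^{2}r_i^{2}+\langle a,z(a)\rangle .
\end{equation}
Applied at a maximizer for $\Omega_I$ and at $a=\mathbf 1_I$, it yields $|\Omega_I^{2}-S_I^{2}|\le4\sqrt n\,B\Omega_I$.
Dividing by $\Omega_I+S_I$ gives the second claim.
Finally, let $M=\|\Xi_{[n]}\|_{\op}$.
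For unit vectors $a$, \eqref{eq:decouple} and \eqref{eq:expand} give $M^{2}\le r_*^{2}+4BM$, which implies the third claim.
\end{proof}

\begin{lemma}\label{lem:B}
Under Assumption~\ref{as:proj}, $\|B\|_{L^4}\le C\sqrt n$.
\end{lemma}

\begin{proof}
The projection $\Pi_J$ has rank at most $n$ and is independent of $\Xi_{J^{c}}$.
Hence it suffices to fix a projection $\Pi$ of rank at most $n$ and to show that $\mu=\|\sum_{i\le n}\Pi X_iX_i^{\top}\Pi\|_{\op}$ satisfies $\|\mu\|_{L^2}\le Cn$.

Let $\Gamma_i$ be independent centred Gaussian vectors with covariance $\Pi-\Pi\,\E[XX^{\top}]\,\Pi/(4\kappa^{2})$, independent of the sample.
This matrix is positive semidefinite by \eqref{eq:second}.
The vectors $V_i=\Pi X_i/(2\kappa)+\Gamma_i$ satisfy $\E V_iV_i^{\top}=\Pi$.
If $P$ projects onto a $j$-dimensional subspace of the range of $\Pi$, then Assumption~\ref{as:proj} and Gaussian concentration give $\|(\|PV_i\|-2\sqrt j)_+\|_{L^4}\le C$.
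By Markov's inequality, (F2) applies on the range of $\Pi$.
Jensen's inequality with respect to the $\Gamma_i$ then gives $\E\mu\le Cn$.

Let $u$ be a top unit eigenvector of the matrix defining $\mu$, and let $\mu_i$ be the operator norm with the $i$th summand removed.
Then $0\le\mu-\mu_i\le\langle u,\Pi X_i\rangle^{2}$, so $\sum_i(\mu-\mu_i)^{2}\le\mu\max_i\|\Pi X_i\|^{2}$.
By Assumption~\ref{as:proj}, $\max_i\|\Pi X_i\|$ has $L^4$ norm at most $\kappa\sqrt n+\kappa n^{1/4}$.
Thus (F1) gives $\E\mu^{2}\le(\E\mu)^{2}+4\kappa^{2}n\|\mu\|_{L^2}$, and the claim follows.
\end{proof}

\subsection{The population risk}
An admissible loss has its derivative in $[-1,0]$.
Put $A=1+2\kappa+R_b$.
By \eqref{eq:second}, on $\calT$ we have $0\le\Risk\le A$ and $\|\nabla_w\Risk\|\le2\kappa$, and $\nabla_w\Risk$ is $4\kappa^{2}\lambda$-Lipschitz in $w$.
Define
\[
\Psi_b(v)=\max_{\|w\|\le1}\{\langle v,w\rangle-n\Risk(w,b)\}-\|v\|,\qquad\text{so that }-nA\le\Psi_b\le0 .
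\]

\begin{lemma}\label{lem:rotation}
For each $v\ne0$ and $|b|\le R_b$, there is $g\in\R^{d}$ with $\|g\|\le Cn/\|v\|$ such that, for all $u\in\R^{d}$,
\[
\Psi_b(v)-\Psi_b(v+u)\le\langle g,u\rangle+C(1+\lambda)\,n\,\frac{\|u\|^{2}}{\|v\|^{2}} .
\]
\end{lemma}

\begin{proof}
Let $w$ attain the maximum in $\Psi_b(v)$.
Put $e=v/\|v\|$ and $\alpha=\|v\|-\langle v,w\rangle$.
Since $\alpha+n\Risk(w,b)=-\Psi_b(v)$, we have $0\le\alpha\le nA$.
For $\|x\|\le1/2$, define
\[
e_x=\frac{e+x}{\|e+x\|},\qquad q_x=\frac{e+e_x}{\|e+e_x\|},\qquad O_x=(I_d-2q_xq_x^{\top})(I_d-2ee^{\top}).
\]
The matrix $O_x$ is orthogonal, $O_0=I_d$, and $O_xe=e_x$.
Both denominators are at least $1/2$.
Hence the first and second derivatives of $x\mapsto\|e+x\|$ and of $x\mapsto O_xw$ are bounded in operator norm by absolute constants.
It follows that
\[
F(x)=\alpha\|e+x\|+n\Risk(O_xw,b)
\]
satisfies $\|\nabla F(0)\|\le Cn$ and has a $C(1+\lambda)n$-Lipschitz gradient.
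Set $g=\nabla F(0)/\|v\|$ and $x=u/\|v\|$.

Suppose first that $\|x\|\le1/2$. Then
\[
\langle v+u,O_xw\rangle=\|v+u\|\,\langle e,w\rangle=\|v+u\|-\alpha\|e+x\|.
\]
As $O_xw$ lies in the unit ball, $\Psi_b(v+u)\ge-F(x)$, whereas $\Psi_b(v)=-F(0)$.
Taylor's formula proves the claim in this case.

If $\|x\|>1/2$, the left-hand side is at most $nA\le4nA\|x\|^{2}$, and $|\langle g,u\rangle|\le Cn\|x\|\le2Cn\|x\|^{2}$.
The claim then holds after enlarging the constant in the quadratic term.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}
For $I\subset[n]$, put
\[
\Phi_I(w,b)=\sum_{i\in I}\ell(Y_ib-\langle\xi_i,w\rangle)-n\Risk(w,b),\qquad T_I=\max_{\calT}|\Phi_I|,\qquad H_I=T_I-S_I .
\]
We must bound the variance of $H_{[n]}=nG_n-S$.
For $\sup_{\calT}(\Risk_n-\Risk)$, take $T_I=\max_{\calT}\Phi_I$ instead; the proof is otherwise unchanged.

(Step 1: Dual representation)
For $a\in[0,1]$, let $h(a)=\inf_t\{\ell(t)+at\}$.
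Admissibility gives $0\le h\le1$ and $\ell(t)=\max_{a\in[0,1]}\{h(a)-at\}$.
Therefore
\begin{equation}\label{eq:dual}
\max_{\calT}\Phi_I=\max_{a\in[0,1]^{I},\,|b|\le R_b}\Bigl\{\sum_{i\in I}\bigl(h(a_i)-a_iY_ib\bigr)+\Psi_b(v_a)+\|v_a\|\Bigr\},\qquad v_a=\sum_{i\in I}a_i\xi_i .
\end{equation}
Each summand is at most $A$ in absolute value, and $-\Phi_I\le nA$.
Hence
\[
\Omega_I-2nA\le\max_{\calT}\Phi_I\le T_I\le\Omega_I+nA,
\]
and any maximizer in \eqref{eq:dual} satisfies $\Omega_I-3nA\le\|v_a\|\le\Omega_I$.
Put $\beta=3nA+4\sqrt n\,B$.
Lemma~\ref{lem:gram} gives, for every $I$ and every such maximizer,
\begin{equation}\label{eq:rough}
|H_I|\le\beta,\qquad\bigl|\|v_a\|-S_I\bigr|\le\beta,\qquad\text{and}\quad T_I=\max_{\calT}\Phi_I\ \text{ if }S_I\ge2\beta .
\end{equation}

For each $I$, we choose the following objects as measurable functions of the observations indexed by $I$.
Let $w_I$ be the first component of a point of $\calT$ attaining $T_I$.
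Let $(a^{I},b_I)$ be a maximizer in \eqref{eq:dual}, and put $v_I=v_{a^{I}}$.
Let $g_I$ be the vector that Lemma~\ref{lem:rotation} provides at $(v_I,b_I)$, with $g_I=0$ if $v_I=0$.
Finally, put $\hat g_I=g_I/\|g_I\|$.

(Step 2: Adding or removing one observation)
Fix $i$, and let $I,I'$ be the sets $[n]$ and $[n]\setminus\{i\}$ in either order.
Write $z=z_i(a^{I})$ and $\omega=\min\{1,8\beta/S\}$, with $\omega=1$ if $S=0$.
We claim that
\begin{equation}\label{eq:step}
H_I-H_{I'}\le C(1+\lambda)\Bigl(1+\omega|\langle w_I,\xi_i\rangle|+\omega|\langle\hat g_I,\xi_i\rangle|+\frac{|z|}{\Omega_I}+\frac{\omega r_i^{2}}{S}\Bigr).
\end{equation}
Note that $|S_I-S_{I'}|\le r_i^{2}/S$. There are three cases.

If $S\le8\beta$, then $\omega=1$.
Evaluating $\Phi_{I'}$ at the point attaining $T_I$ gives $T_I-T_{I'}\le A+|\langle w_I,\xi_i\rangle|$, and \eqref{eq:step} follows.

If $S>8\beta$ and $r_i>S/2$, then \eqref{eq:rough} gives $H_I-H_{I'}\le2\beta\le8\beta r_i^{2}/S^{2}=\omega r_i^{2}/S$.

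It remains to treat $S>8\beta$ and $r_i\le S/2$.
Here $S_I$ and $S_{I'}$ lie in $[S/2,S]$.
By \eqref{eq:rough}, $T_I$ equals the maximum in \eqref{eq:dual}, and $v=v_I$ satisfies $\|v\|\ge S/4$.
We build a feasible point of \eqref{eq:dual} for $I'$ by keeping $b=b_I$ and the coefficients $a^{I}_j$ for $j\ne i$.
If $i\in I'$, we give $\xi_i$ the coefficient $1$.
Let $v'$ be the resulting vector, so that $v'-v=t\xi_i$ with $|t|\le1$.
Then
\begin{equation}\label{eq:split}
H_I-H_{I'}\le A+\bigl[\Psi_b(v)-\Psi_b(v')\bigr]+\bigl[(S_{I'}-\|v'\|)-(S_I-\|v\|)\bigr].
\end{equation}
Since $n/\|v\|\le4\beta/S\le\omega$, Lemma~\ref{lem:rotation} bounds the first bracket by
\[
C\omega|\langle\hat g_I,\xi_i\rangle|+C(1+\lambda)\,\omega r_i^{2}/S .
\]

For the second bracket, put
\[
\delta=S_I^{2}-\|v\|^{2},\quad\delta'=S_{I'}^{2}-\|v'\|^{2},\quad q=S_I+\|v\|,\quad q'=S_{I'}+\|v'\|.
\]
If $i\in I$, then $\delta'-\delta=((a_i^{I})^{2}-1)r_i^{2}+2a_i^{I}z$.
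If $i\in I'$, then $\delta'-\delta=-2z$.
In both cases $\delta'-\delta\le2|z|$; this is the cancellation for which $S_I$ was subtracted.
Moreover, $q'\ge S/2$, and $|\delta|/q\le\beta$ by \eqref{eq:rough}. Also,
\[
|q-q'|\le\frac{r_i^{2}}{S}+\frac{r_i^{2}+2|z|}{\|v\|}\le\frac{5r_i^{2}+8|z|}{S}.
\]
The second bracket therefore equals
\[
\frac{\delta'}{q'}-\frac{\delta}{q}=\frac{\delta'-\delta}{q'}+\frac{\delta}{q}\cdot\frac{q-q'}{q'}
\le\frac{4|z|}{S}+\frac{2\beta(5r_i^{2}+8|z|)}{S^{2}}
\le\frac{6|z|}{S}+\frac{2\omega r_i^{2}}{S}.
\]
Since $\Omega_I\le S+\beta\le2S$, we have $|z|/S\le2|z|/\Omega_I$.
Inserting these estimates in \eqref{eq:split} proves \eqref{eq:step}.

(Step 3: Summation)
We apply (F1) with $H_i=H_{[n]\setminus\{i\}}$.
The positive and negative parts of $H_{[n]}-H_i$ are bounded by \eqref{eq:step} with $I=[n]$ and $I=[n]\setminus\{i\}$ respectively.
For both, the squares of the last term sum to $\omega^{2}\sum_ir_i^{4}/S^{2}\le\omega^{2}r_*^{2}$.

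When $I=[n]$, the objects $w_I$, $\hat g_I$ and $a^{I}$ do not depend on $i$.
Lemma~\ref{lem:gram} gives
\[
\sum_i\Bigl(\omega^{2}\langle w_I,\xi_i\rangle^{2}+\omega^{2}\langle\hat g_I,\xi_i\rangle^{2}+\frac{z_i(a^{I})^{2}}{\Omega_I^{2}}\Bigr)\le2\omega^{2}(r_*+4B)^{2}+16B^{2}.
\]

When $I=[n]\setminus\{i\}$, we have $z/\Omega_I=\langle v_I/\Omega_I,\xi_i\rangle$.
The vectors $w_I$, $\hat g_I$ and $v_I/\Omega_I$ have norm at most $1$ and are independent of $\xi_i$.
After bounding $\omega$ by $1$, each of the three corresponding terms has second moment at most $4\kappa^{2}$ by \eqref{eq:second}.

Altogether,
\[
\Var(H_{[n]})\le C(1+\lambda)^{2}\,\E\bigl[n+B^{2}+\omega^{2}r_*^{2}\bigr].
\]
As $8\beta\ge n$, we have $\omega\le8\beta/\max\{n,S\}$.
Hence $\omega^{2}r_*^{2}\le128\beta^{2}\Lambda/n\le C(n+B^{2})\Lambda$.
The Cauchy--Schwarz inequality and Lemma~\ref{lem:B} now give $\Var(H_{[n]})\le C(1+\lambda)^{2}n(1+\|\Lambda\|_{L^2})$, which is the first assertion.

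(Step 4: The bound on $\Lambda$)
Under Assumption~\ref{as:norm}, the variable $\eta=(r_*-\kappa\sqrt D)_+$ satisfies $\E\eta^{4}\le n\kappa^{4}$, and
\[
\Lambda\le\frac{2\kappa^{2}nD}{n^{2}+S^{2}}+\frac{2\eta^{2}}{n}.
\]
The second term has $L^2$ norm at most $2\kappa^{2}$.
The first is at most $4\kappa^{2}$ if $D\le1$ or $S^{2}\ge nD/2$.
If $D>1$, then $\E r_1^{4}\le16\kappa^{4}D^{2}$, so (F3) gives $\Pr(S^{2}<nD/2)\le e^{-cn}$.
Since $\Lambda\le n$ always, we obtain $\|\Lambda\|_{L^2}\le6\kappa^{2}+ne^{-cn/2}\le C$. \qed

\subsection{Proof of Theorem~\ref{thm:variance}}
Write $r=r_1$.
By Theorem~\ref{thm:reduction} and the triangle inequality for standard deviations, it suffices to show that
\begin{equation}\label{eq:varS}
\Var(S)+n\asymp\Var(r)+n .
\end{equation}
If $D\le1$, both variances are at most $n$.
So let $D>1$, and put $\upsilon=\Var(r^{2})$.
Every $U\ge0$ with $0<\E U^{4}<\infty$ satisfies
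\begin{equation}\label{eq:sqrt}
\Var(U)\le\E\bigl(U-\sqrt{\E U^{2}}\bigr)^{2}\le\Var(U^{2})/\E U^{2}.
\end{equation}
Thus both $\Var(r)$ and $\Var(S)$ are at most $\upsilon/D$.
We may therefore assume that $\upsilon\ge32\kappa^{4}$, and it remains to bound both variances below by $c\upsilon/D$.

Let $r'$ be an independent copy of $r$, let $t=2\kappa\sqrt D$, and let $E=\{\max\{r,r'\}\le t\}$.
Assumption~\ref{as:norm} gives $\E[r^{4}\mathbf 1_{\{r>t\}}]\le16\kappa^{4}$, so
\[
\E[(r^{2}-r'^{2})^{2}\mathbf 1_E]\ge2\upsilon-32\kappa^{4}\ge\upsilon .
\]
The left-hand side is at most $8t^{2}\Var(r)$, which gives $\Var(r)\ge c\upsilon/D$.

Next let $Q=\sum_{i\ge2}r_i^{2}$.
By independence and Jensen's inequality,
\[
\Cov(S,r^{2})=\frac12\,\E\frac{(r^{2}-r'^{2})^{2}}{\sqrt{Q+r^{2}}+\sqrt{Q+r'^{2}}}\ge\frac{\upsilon}{4\sqrt{nD+t^{2}}}.
\]
On the other hand, $n\Cov(S,r^{2})=\Cov(S,S^{2})\le\sqrt{n\upsilon\Var(S)}$.
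Hence $\Var(S)\ge n\upsilon/(16(n+4\kappa^{2})D)\ge c\upsilon/D$. \qed

\section{Proofs of the results in Sections~\ref{sec:lower} and \ref{sec:asymptotic}}

We use the following standard facts \citep{BGL14}.
One has $C_{\PI}\le C_{\LS}$, and $C_{\LS}(\calN(0,I))=1$.
For a product measure, each constant is the maximum of those of the factors.
An $L$-Lipschitz map multiplies each constant by at most $L^{2}$.
If $\varphi$ is $1$-Lipschitz and $\E_P\varphi=0$, then
\begin{equation}\label{eq:mgf}
\E_Pe^{\varphi/\sqrt K}\le3\ \text{ if }C_{\PI}(P)\le K,\qquad
\E_Pe^{t\varphi}\le e^{Kt^{2}/2}\ \text{ for all $t$ if }C_{\LS}(P)\le K.
\end{equation}
The first bound is from \citet{BL97}, and the second is Herbst's.
Finally, a log-concave law on $\R$ has Poincar\'e constant at most $12$ times its variance \citep{B99}.

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
For a projection $\Pi$ of rank $k\ge1$, we have $\E[\|\Pi X\|^{2}\mid Y=y]\le Kk+K$.
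Together with \eqref{eq:mgf}, this gives Assumption~\ref{as:proj} with $\kappa$ depending only on $K$.
Put
\[
\bar S=\Bigl(\sum_i\rho_{Y_i}^{2}\Bigr)^{1/2},\qquad
\eta=\Bigl(\sum_i(r_i-\rho_{Y_i})^{2}\Bigr)^{1/2},\qquad
\bar D=p_+\rho_+^{2}+p_-\rho_-^{2}.
\]
Then $|S-\bar S|\le\eta$, and $\|\eta\|_{L^4}\le C\sqrt n$ by \eqref{eq:mgf}.
The definitions of $\tau$ and $\zeta_n$ give
\begin{equation}\label{eq:Sbar}
\bar S^{2}=n\bar D+2\tau\zeta_n\sqrt{n\bar D}.
\end{equation}

(i) We have $r_*\le\min_y\rho_y+\Delta+\eta\le S/\sqrt n+\Delta+2\eta$.
Hence $\Lambda\le3+3\Delta^{2}/n+12\eta^{2}/n$, and Theorem~\ref{thm:reduction} gives $\Var(nG_n-S)\le C(n+\Delta^{2})$.
By \eqref{eq:sqrt}, \eqref{eq:Sbar} and \eqref{eq:tau}, $\Var(\bar S)\le4\tau^{2}\le\Delta^{2}$.
Since $\|S-\bar S\|_{L^2}\le C\sqrt n$, the claim follows.

(ii) Now $\rho_y^{2}\le D/p_0$, so \eqref{eq:mgf} also gives Assumption~\ref{as:norm}, with $\kappa$ depending only on $K$ and $p_0$.
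The law of total variance gives $p_+p_-\Delta^{2}\le\Var(\|X\|)\le p_+p_-\Delta^{2}+K$.
The first claim thus follows from Theorem~\ref{thm:variance}.

For the second claim, Theorem~\ref{thm:reduction} now gives $\Var(nG_n-\bar S)\le Cn$.
We apply the inequality $|\sqrt{1+x}-1-x/2|\le x^{2}/2$, valid for $x\ge-1$, to \eqref{eq:Sbar}.
Since $2|\tau|\le\Delta\le(\bar D/p_0)^{1/2}$, we get
\[
\bigl|\bar S-\sqrt{n\bar D}-\tau\zeta_n\bigr|\le\frac{2\tau^{2}\zeta_n^{2}}{\sqrt{n\bar D}}\le\frac{C\Delta\zeta_n^{2}}{\sqrt n}.
\]
As $\E\zeta_n^{4}\le C$, it follows that $\Var(nG_n-\tau\zeta_n)\le C(n+\Delta^{2}/n)$.
This is the claim, because $\E\zeta_n=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
(Step 1: The model)
The first coordinate $X^{(1)}$ determines $W=17aX^{(1)}$.
Given $W$, the other coordinates are independent of $Y$.
The log-odds given $X$ are therefore $\log(f(W)/f(-W))$.
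They equal $2W=34\sqrt m\,X^{(1)}$ in case (i), and $2aW=34m\,X^{(1)}$ in case (ii).
This is \eqref{eq:logistic} with $\theta_0=0$ and the stated signal strength.

The variables $W$, $V$ and $\Gamma$ are symmetric and independent, so $\E X=0$.
The density of $W$ is positive, bounded and continuous.
The other coordinates contain an independent non-degenerate Gaussian summand, so the density of $X$ has the same three properties.

(Step 2: Isoperimetry)
In case (i), $f$ is proportional to $\exp(t-a-2(|t|-a)_+)$.
This function is at most $e^{-|t-a|}$, with equality for $t\ge a$; in particular, its integral is at least $1$.
Thus
\begin{equation}\label{eq:W}
\E[(W-ya)^{2}\mid Y=y]\le\int_{\R}u^{2}e^{-|u|}\,du=4 .
\end{equation}
Since $f$ is log-concave, its Poincar\'e constant is at most $48$.
In case (ii), \eqref{eq:W} is clear and the log-Sobolev constant of $f$ is $1$.
The uniform law on $[-1,1]$ is a $1$-Lipschitz image of $\calN(0,1)$, so its log-Sobolev constant is at most $1$.

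Since $\|V\|\le a$ and $a\ge1$, the map \eqref{eq:example} satisfies
\[
17\|X-X'\|\le2|W-W'|+\|V-V'\|+\|\Gamma-\Gamma'\|.
\]
It is therefore $(\sqrt6/17)$-Lipschitz.
Hence $C_{\PI}(P_y)\le288/289$ in case (i), and $C_{\LS}(P_y)\le6/289$ in case (ii).
By \eqref{eq:W}, the class means have norm at most $3/17$.

(Step 3: The radial gap)
We have $1-|t-1|\le\phi(t)\le|t+1|$.
By \eqref{eq:W}, the conditional mean of $\phi(W/a)$ is thus at least $1-2/a$ given $Y=+1$, and at most $2/a$ given $Y=-1$.
Also, $\E\|V\|\ge a^{-1}\sum_{j\le m}\E|V_j|=a/2$.
Jensen's inequality with respect to $\Gamma$ gives $17\rho_+\ge a/2-1$.
The triangle inequality gives $17\rho_-\le3+2+1=6$.
Hence $17\Delta\ge a/2-7$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:signal}]
(Step 1: Upper bounds)
By Proposition~\ref{prop:classes}-(i), it suffices to bound $\Delta$.
First, $\Delta^{2}\le\max_y\E[\|X\|^{2}\mid Y=y]\le d+1$.
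Next, \eqref{eq:logistic} shows that $\log(dP_+/dP_-)(x)$ equals $\langle x,\theta_1\rangle$ plus a constant.
The Kullback--Leibler divergences therefore satisfy
\[
\KL(P_+\|P_-)+\KL(P_-\|P_+)=\bigl\langle\E[X\mid Y=+1]-\E[X\mid Y=-1],\,\theta_1\bigr\rangle\le2s .
\]
Let $\varphi(x)=\pm(\|x\|-\rho_-)$, with the sign chosen so that $\E_{P_+}\varphi=\Delta$.
The variational formula for relative entropy gives
\[
t\Delta\le2s+\log\E_{P_-}e^{t\varphi}\qquad(t>0).
\]
In case (i), we take $t=1$ and obtain $\Delta\le2s+\log3$ from \eqref{eq:mgf}.
In case (ii), \eqref{eq:mgf} gives $\Delta\le\inf_{t>0}(2s/t+t/2)=2\sqrt s$.

(Step 2: Lower bounds)
Let $\mathcal V$ denote the supremum in question.
Take $Y$ uniform and $X$ equal to a fixed unit vector $u$.
This law lies in $\calM_{\LS}(d,0)$.
The logistic loss satisfies $\ell(t)-\ell(-t)=-t$, so
\[
\Risk_n(w,b)-\Risk(w,b)=-\tfrac12(\langle u,w\rangle+b)\,\bar Y,\qquad\bar Y=n^{-1}\sum_iY_i .
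\]
Thus $G_n=(1+R_b)|\bar Y|/2$.
The numbers $n\Var|\bar Y|$ are positive for $n\ge2$ and converge to $1-2/\pi$.
Hence $\mathcal V\ge c/n$.

Let $m=\min\{d-1,\lfloor(s/34)^{2}\rfloor\}$ in case (i), and $m=\min\{d-1,\lfloor s/34\rfloor\}$ in case (ii).
The minimum in the statement is at most $C(m+1)$.
If $m\ge1$, then Propositions~\ref{prop:example} and \ref{prop:classes}-(ii) give $\mathcal V+1/n\ge cm/n^{2}$.
For every $m\ge0$, we conclude that $\mathcal V\ge c\,(1/n+(m+1)/n^{2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
By \eqref{eq:tau}, $|\tau|\asymp\Delta$.
If $\Delta/\sqrt n\to\infty$, then Proposition~\ref{prop:classes}-(ii) shows that $n(G_n-\E G_n)/\tau-\zeta_n\to0$ in $L^2$.
The central limit theorem for $\zeta_n$ proves (i).
Sufficiency in (ii) and (iii) follows from Proposition~\ref{prop:classes}-(i).
Necessity follows by applying (i) along a subsequence on which $\Delta/\sqrt n\to\infty$ or $\inf\Delta/n>0$, respectively.
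\end{proof}

\section{Proofs of the results in Section~\ref{sec:discussion}}

\begin{proof}[Proof of Proposition~\ref{prop:onesided}]
Put $Z_i=Y_iX_i-\E[YX]$, $Z_J=\sum_{j\in J}Z_j$ and $\tilde S=(\sum_i\|Z_i\|^{2})^{1/2}$.
Write $(\gamma-t)_+=\gamma-t+(t-\gamma)_+$.
On $\calT$, the last term is at most $(\|X\|+R_b-\gamma)_+$, which tends to $0$ in $L^2$ as $\gamma\to\infty$.
Hence
\[
nG_n^{-}\longrightarrow\|Z_{[n]}\|+R_b\Bigl|\sum_i(Y_i-\E Y)\Bigr|\quad\text{in }L^2 .
\]
The second term has $L^2$ norm at most $R_b\sqrt n$.
Also, $|\tilde S-S|\le\sqrt n\,\|\E[YX]\|\le2\kappa\sqrt n$ by \eqref{eq:second}.

It remains to compare $\|Z_{[n]}\|$ with $\tilde S$. We have
\[
\|Z_{[n]}\|^{2}-\tilde S^{2}=4\E_J\langle Z_{J^{c}},Z_J\rangle,\qquad
\|Z_{[n]}\|^{2}+\tilde S^{2}=4\E_J\|Z_J\|^{2}.
\]
The Cauchy--Schwarz inequality therefore gives
\[
\bigl(\|Z_{[n]}\|-\tilde S\bigr)^{2}\le4\,\E_J\bigl\langle Z_{J^{c}},Z_J/\|Z_J\|\bigr\rangle^{2}.
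\]
The vector $Z_{J^{c}}$ is a sum of independent centred vectors and is independent of $Z_J$.
By \eqref{eq:second}, the right-hand side has expectation at most $16\kappa^{2}n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
The Poincar\'e inequality for $\nu^{\otimes d}$ gives $\Var(\|X\|)\le1$.
The population risk, the bias $b$ and the difference $\ell(t)-(-t)_+$ are bounded uniformly in $d$.
Hence
\[
\Bigl|nG_n-d^{-1/2}\max_{a\in\{0,1\}^{n}}\Bigl\|\sum_ia_iY_iX_i\Bigr\|_1\Bigr|\le Cn,
\]
where $\|\cdot\|_1$ is the $\ell_1$ norm.
Let $\chi_1,\dots,\chi_n$ be independent with law $\nu$, and put
\[
\psi(k)=\E|\chi_1+\dots+\chi_k-\chi_{k+1}-\dots-\chi_n|.
\]
We condition on the labels and apply the law of large numbers over the $d$ coordinates.
Since $\nu$ is centred, Jensen's inequality shows that the limit is largest when every $a_i$ equals $1$.
Thus $nG_n/\sqrt d$ converges in law to $\psi(N_+)$ as $d\to\infty$.

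Let $\hat\nu$ be the characteristic function of $\nu$.
The identity $|x|=\frac2\pi\int_0^{\infty}(1-\cos tx)\,t^{-2}\,dt$ gives
\[
\psi(n/2+1)-\psi(n/2)=\frac4\pi\int_0^{\infty}|\hat\nu(t)|^{n-2}\bigl(\operatorname{Im}\hat\nu(t)\bigr)^{2}\,\frac{dt}{t^{2}} .
\]
This is positive, because $\nu$ is not symmetric.
So $\psi(N_+)$ is not constant.
The variance is lower semicontinuous under convergence in law, and therefore $\liminf_{d\to\infty}n^{2}\Var(G_n)/d\ge\Var\psi(N_+)>0$.
\end{proof}

\end{document}
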